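# On optimal large deviations rates in multiobjective stochastic programming

Claude

*Autonomous unpublished manuscript*

We study multiobjective programs on a compact set, with expectations as objectives and with finitely many chance constraints whose risk levels sum to less than one. The distribution is known only through an i.i.d. sample. We assume almost sure continuity, a moment of some order $s>1$ for the envelope $\psi$ of the costs, and density of the strictly feasible points. We construct an estimate that converges in Hausdorff distance to the set of efficient points with any prescribed subexponential rate. For every such distribution and all but countably many $\varepsilon$, the probability of reporting a point farther than $\varepsilon$ from that set has the best exponent possible for a consistent estimate. The same holds for the probability of missing an efficient point, provided there are no chance constraints and $\exp(\psi^s)$ is integrable for some $s>1$. If chance constraints are admitted, or if $s=1$ in the last condition, there are problems for which no consistent estimate attains the corresponding bound at all distributions. Related results are proved for the weak solution set and the constraint set.

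*Key words:* Multiobjective programming, stability, large deviations, relative entropy, chance constraints.

## 1. Introduction

Consider a decision maker who wants to keep $r$ expected costs small while $q\ge0$ requirements are met with high probability:

$$
\text{(P)}\qquad \min_{x\in\Gamma}\int\varphi(x,z)\,P(dz),\qquad \Gamma=\{x\in G: P\{z:\gamma_i(x,z)\le0\}\ge1-\beta_i,\ i=1,\dots,q\}.
$$

Minimization refers to the componentwise ordering of $\mathbb R^r$. Instead of $P$, only independent observations $Z_1,\dots,Z_n$ are available. An estimate of the set $E$ of efficient points may fail in two ways: it may contain a point far from $E$, or it may miss a part of $E$. How fast can the probabilities of these errors be made to decrease?

The basic stability theorem is due to Vogel [16, Theorem 1]. It transfers a convergence rate from the data of surrogate problems to their efficiency sets. Every point of $E$ is approached by efficient points of the surrogate problems. In the opposite direction the theorem guarantees only an approach to the larger set $W$ of weakly efficient points. For the empirical distribution and a moment of order $s>1$, the rate is polynomial [16, Proposition 12]. Thus a gap between $E$ and $W$ remains, and the best possible rate is not determined.

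Later work on the empirical problem includes exponential bounds for a scalarization method [8], almost sure Hausdorff convergence of weak solution sets under strict convexity [4], confidence sets [17], and componentwise excess bounds [14]. The last paper also exhibits empirical Pareto points that are far from all true ones. For finitely many decisions, the exponents of misclassification by sample means are studied in [1]. The regularization of Pareto sets in a deterministic setting goes back at least to [12, 13].

In statistics, the error exponent of any consistent estimate is limited by Bahadur's bound [2]. Kester and Kallenberg [10] showed that the bound is attained in exponential families with convex parameter space, but in general not in curved families. A different criterion of large deviations optimality, for programs with one objective, is treated in [15]. We know of no earlier determination of the optimal exponents for the efficiency set of (P). The difficulty is that $E$ depends discontinuously on the objectives and the constraints, so that the contraction principle does not apply.

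We work with a known compact set $G$, risk levels with $\sum\beta_i<1$, and the continuity, moment and regularity conditions (V1)–(V3) below. These three conditions correspond to those used in [16] for the empirical distribution. Neither convexity, nor Lipschitz continuity, nor $E=W$ is required. Given $a_n=o(n)$, we construct one estimate, independent of $P$ and of the accuracy $\varepsilon$, with the following properties.

(i) It converges to $E$ from both sides, with error probability $o(e^{-a_n})$. Hence, for sampled problems, $W$ is replaced by $E$ in Vogel's theorem, and the polynomial rate by any subexponential one. In general no faster rate is possible.

(ii) The probability of the first kind of error attains Bahadur's bound, for every $P$ satisfying (V1)–(V3) and all but countably many $\varepsilon$.

(iii) The same is true for the second kind of error if $q=0$ and the tail condition (V5) holds. Neither restriction can be dropped, whatever estimate is used.

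The empirical problem has none of these properties in general, so it has to be modified. We combine trimming and rounding with several known devices: enlarged ordering cones [9], modified risk levels and relaxation [11, 17], and slowly shrinking tolerances (cf. [6]). The main step is to show that, outside an event of probability $e^{-nc+o(n)}$, every reported point is close to an *exactly* efficient point of a regular problem whose distribution has relative entropy at most $c+o(1)$. Its starting point is a conditioning inequality of Csiszár [5] (see also [3]). We make no claim about computational effort, and we do not treat the other sampling schemes covered by the framework of [16].

Section 2 contains the model, the lower bound and the surrogate problems. Sections 3, 4 and 5 deal with the efficiency set, the solution set and the constraint set. In Section 6 we show that the results are sharp.

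## 2. Preliminaries

Let $G\subset\mathbb R^p$ be nonempty and compact. Let $\varphi:G\times\mathbb R^m\to\mathbb R^r$ and the possibly vector-valued functions $\gamma_i$ be Borel measurable. Throughout,

$$\beta_i>0,\qquad \beta:=\beta_1+\dots+\beta_q<1 .$$

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the supremum norm over $G$, and $\mathbf 1=(1,\dots,1)$. Inequalities between vectors, including strict ones, refer to every component. Put $\chi_i(x,z)=0$ if $\gamma_i(x,z)\le0$, and $\chi_i(x,z)=1$ otherwise. Further, let

$$\Phi=(\varphi,\chi_1/\beta_1,\dots,\chi_q/\beta_q),\qquad \psi(z)=\sup_{x\in G}|\varphi(x,z)|,\qquad b=\max\{1,1/\beta_1,\dots,1/\beta_q\}.$$

Then $|\Phi|\le\psi+b$. Suprema and infima over Borel subsets of $G$ are universally measurable in $z$, and measurability is understood in this sense.

For a distribution $Q$ on $\mathbb R^m$ let $\Phi^Q(x)=\int\Phi(x,z)Q(dz)$. The first $r$ components form $f^Q(x)$. The maximum of the remaining ones is $v^Q(x)$, with $v^Q=0$ if $q=0$. The constraint set is $\Gamma(Q)=\{x\in G:v^Q(x)\le1\}$. We denote by $E(Q)$ the set of efficient (that is, minimal) points of $f^Q(\Gamma(Q))$. The weak solution set and the set of weakly efficient points are

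$$X(Q)=\{x\in\Gamma(Q):\text{there is no }x'\in\Gamma(Q)\text{ with }f^Q(x')<f^Q(x)\},\qquad W(Q)=f^Q(X(Q)).$$

Let $\mathcal M$ be the class of all $Q$ with the following properties:

(V1) For each $x\in G$, the function $\Phi(\cdot,z)$ is continuous at $x$ for $Q$-almost all $z$.

(V2) $\int\psi^s\,dQ<\infty$ for some $s>1$.

(V3) $\Gamma(Q)=\operatorname{cl}\{x\in G:v^Q(x)<1\}$.

The set $\Gamma(Q)$ may be empty, and (V3) is automatic if $q=0$. Under (V1) and (V2), $\Phi^Q$ is continuous. Hence every $y\in f^Q(\Gamma(Q))$ lies above a point of $E(Q)$: minimize the sum of the components over the points below $y$.

The true distribution $P$ always belongs to $\mathcal M$. Some assertions need one of the following conditions:

(V4) $\int\exp(\lambda\psi)\,dP<\infty$ for some $\lambda>0$.

(V5) $\int\exp(\psi^s)\,dP<\infty$ for some $s>1$.

The relative entropy is $H(Q|P)=\int\log(dQ/dP)\,dQ$ if $Q\ll P$, and $\infty$ otherwise. For measurable $g$ and $A$ we use the standard inequalities (cf. [7])

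$$\int g\,dQ\le H(Q|P)+\log\int e^g\,dP\qquad(g\ge0),\tag{1}$$

$$Q(A)\log\frac1{P(A)}\le H(Q|P)+\log2,\tag{2}$$

$$\Big|\int g\,dQ-\int g\,dP\Big|\le\sqrt{2H(Q|P)}\,\sup|g|.\tag{3}$$

Moreover,

$$|dQ'/dQ-1|\le\tau\quad\Longrightarrow\quad H(Q'|P)\le H(Q|P)+\tau\,(H(Q|P)+2).\tag{4}$$

Indeed, $\log(dQ'/dP)\le\tau+\log(dQ/dP)$ and $\int|\log(dQ/dP)|\,dQ\le H(Q|P)+1$.

For sets $A,B$ let $\operatorname{ex}(A,B)=\sup_{a\in A}\operatorname{dist}(a,B)$, where $\operatorname{ex}(\emptyset,B)=0$ and $\operatorname{dist}(a,\emptyset)=\infty$. This excess satisfies the triangle inequality. The Hausdorff distance is $D(A,B)=\max\{\operatorname{ex}(A,B),\operatorname{ex}(B,A)\}$.

Let $S$ be one of the multifunctions $E,X,\Gamma$. An estimate is a set $T_n$ depending on $Z_1,\dots,Z_n$ such that $\operatorname{ex}(T_n,B)$ and $\operatorname{ex}(B,T_n)$ are measurable for each fixed $B$.

**Definition 1.** A sequence $(T_n)$ is *consistent for* $S$ if $Q^n\{D(T_n,S(Q))>\varepsilon\}\to0$ for all $Q\in\mathcal M$ and $\varepsilon>0$.

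With $\inf\emptyset=\infty$, put

$$I_S^u(\varepsilon)=\inf\{H(Q|P):Q\in\mathcal M,\ \operatorname{ex}(S(Q),S(P))>\varepsilon\},$$

$$I_S^l(\varepsilon)=\inf\{H(Q|P):Q\in\mathcal M,\ \operatorname{ex}(S(P),S(Q))>\varepsilon\}.$$

Both functions are nondecreasing, with values in $[0,\infty]$. In our setting Bahadur's bound [2] reads as follows.

**Proposition 1.** *If $(T_n)$ is consistent for $S$, then for all $\varepsilon>0$*

$$\liminf_n\tfrac1n\log P^n\{\operatorname{ex}(T_n,S(P))>\varepsilon\}\ge-I^u_S(\varepsilon),$$

$$\liminf_n\tfrac1n\log P^n\{\operatorname{ex}(S(P),T_n)>\varepsilon\}\ge-I^l_S(\varepsilon).$$

**Proof.** Let $B_n$ be one of the two events, and let $Q$ take part in the corresponding infimum. Consistency and the triangle inequality give $Q^n(B_n)\to1$. Now apply (2) to $Q^n$ and $P^n$, using $H(Q^n|P^n)=nH(Q|P)$. □

**Definition 2.** A consistent sequence $(T_n)$ is

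(i) *upper semiconvergent to $S(P)$ with optimal rate* if for all $\varepsilon>0$

$$\limsup_n\tfrac1n\log P^n\{\operatorname{ex}(T_n,S(P))>\varepsilon\}\le-I^u_S(\varepsilon-);$$

(ii) *lower semiconvergent to $S(P)$ with optimal rate* if for all $\varepsilon>0$

$$\limsup_n\tfrac1n\log P^n\{\operatorname{ex}(S(P),T_n)>\varepsilon\}\le-I^l_S(\varepsilon-).$$

Here $\varepsilon-$ indicates the left-hand limit. A monotone function has at most countably many jumps. For all other $\varepsilon$, an optimal rate means that the limit exists and equals the bound of Proposition 1.

We now construct the surrogate problems. Fix positive numbers $a_n=o(n)$. Choose integers $k_n\to\infty$ and finite partitions $\mathcal V_n$ of $G$ into nonempty Borel sets, with maximal diameter tending to zero, such that

$$k_n^4\,(a_n+k_n\,\#\mathcal V_n\log n)=o(n).\tag{5}$$

For instance, take $\#\mathcal V_n\le\sqrt n$ and let $k_n$ grow slowly enough. For $V\in\mathcal V_n$ let $\Phi^-_V(z)$ and $\Phi_V^+(z)$ be the componentwise infimum and supremum of $\Phi(\cdot,z)$ over $V$.

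For each integer $k$ with $3\le k\le k_n$, let $\nu_k$ be the number of observations with $\psi(Z_i)\le k$. If $\nu_k>0$, let $P_{n,k}$ be their empirical distribution and put, componentwise,

$$L_{k,V}=\frac1n\Big\lfloor n\int\Phi_V^-\,dP_{n,k}\Big\rfloor,\qquad U_{k,V}=\frac1n\Big\lceil n\int\Phi_V^+\,dP_{n,k}\Big\rceil .$$

The array $Y_n$ of all $\nu_k,L_{k,V},U_{k,V}$ is called the *record* of the sample. For the number $N_n$ of its possible values we have

$$\log N_n=O(k_n\,\#\mathcal V_n\log n)=o(n).$$

A level $k$ is *admissible* if $\nu_k>0$ and $|U_{k,V}-L_{k,V}|\le k^{-6}$ for all $V$. If there is no admissible level, all our estimates are empty. Otherwise let $\kappa$ be the largest one and put $\hat\Phi(x)=L_{\kappa,V}$ for $x\in V$. We obtain $\hat f$ and $\hat v$ from $\hat\Phi$ in the same way as $f^Q$ and $v^Q$ from $\Phi^Q$. Note that $\|\hat f\|\le\kappa$. Define

$$\eta=1/\log\kappa,\qquad\Gamma_n^\pm=\{x\in G:\hat v(x)\le1\pm\eta\},$$

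$$\rho=\min\{1,\operatorname{ex}(\hat f(\Gamma_n^+),\hat f(\Gamma_n^-))\},\qquad\delta=\sqrt{\eta+\rho},$$

$$\pi(x)=\kappa^4(\hat v(x)-1)_+,\qquad h(x)=\hat f(x)+\pi(x)\mathbf 1,\qquad \Lambda y=y+\delta(y_1+\dots+y_r)\mathbf 1 .$$

The surrogate problem is

$$(\mathrm P_n)\qquad\min_{x\in G}\Lambda h(x).$$

Its objective takes finitely many values. A point $x$ is *selected* if it is Pareto-optimal for $(\mathrm P_n)$ and $\hat v(x)\le1+2\kappa^{-3}$. Our estimates are $\Gamma_n^+$ and

$$\hat E_n=\{\hat f(x):x\text{ is selected}\},$$

$$\hat X_n=\{x\in\Gamma_n^+:\text{there is no }x'\in\Gamma_n^-\text{ with }\hat f(x')<\hat f(x)-2\eta\mathbf 1\}.$$

They depend on the sample only through $Y_n$, so they are measurable. Selected points belong to $\hat X_n$, because $2\kappa^{-3}\le\eta$ and $\pi=0$ on $\Gamma_n^-$. The definitions also give

$$\|\hat\Phi-\Phi^Q\|\le\eta\quad\Longrightarrow\quad\Gamma_n^-\subset\Gamma(Q)\subset\Gamma_n^+\ \text{ and }\ X(Q)\subset\hat X_n.\tag{6}$$

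For $c>0$ let $A_n(c)$ be the set of samples whose record $t$ satisfies $P^n\{Y_n=t\}\ge e^{-nc}$. Then

$$1-P^n(A_n(c))\le N_ne^{-nc}=e^{-nc+o(n)}.\tag{7}$$

In statements about $A_n(c)$, limits and $o(1)$ terms are uniform over this set.

**Lemma 1.** (i) *Let $c>0$. For large $n$ every sample in $A_n(c)$ has an admissible level, and $\kappa\to\infty$ on $A_n(c)$. To each such sample there is a distribution $Q^*$, concentrated on $\{\psi\le\kappa\}$, with*

$$\|\hat\Phi-\Phi^{Q^*}\|\le\kappa^{-6},\qquad H(Q^*|P)\le c+o(1).$$

*In particular, $Q^*$ satisfies* (V1) *and* (V2).

(ii) *There are numbers $c_n\to0$ such that $1-P^n(A_n(c_n))=o(e^{-a_n})$ and, for large $n$, $\|\hat\Phi-\Phi^P\|\le\eta$ on $A_n(c_n)$.*

**Proof.** (i) Let $t$ be the record of a sample in $A_n(c)$, and let $\mu=P^n(\,\cdot\mid Y_n=t)$. Since $Y_n$ is symmetric, all marginals of $\mu$ equal the same distribution $Q_t$. As in [5], the identity $H(\mu|P^n)=nH(Q_t|P)+H(\mu|Q_t^n)$ yields

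$$H(Q_t|P)\le\tfrac1nH(\mu|P^n)=-\tfrac1n\log P^n\{Y_n=t\}\le c.\tag{8}$$

For bounded $g$ we have $\int g\,dQ_t=\int\frac1n\sum_ig(z_i)\,d\mu$. Hence $Q_t\{\psi\le k\}=\nu_k/n$. Suppose that $\nu_k>0$, and put $Q_{t,k}=Q_t(\,\cdot\mid\psi\le k)$. If $g$ is bounded on $\{\psi\le k\}$, then $\int g\,dQ_{t,k}$ is the $\mu$-mean of $\int g\,dP_{n,k}$. The rounded values are constant on $\{Y_n=t\}$. Therefore

$$0\le\int\Phi_V^-\,dQ_{t,k}-L_{k,V}\le\tfrac1n\mathbf 1,\qquad0\le U_{k,V}-\int\Phi_V^+\,dQ_{t,k}\le\tfrac1n\mathbf 1.\tag{9}$$

By (2) and (8), $Q_t\{\psi>k\}\to0$ as $k\to\infty$, uniformly in $n$ and $t$. Fix any $k\ge3$ so large that this probability is always at most $1/2$. Put

$$\omega_V=|\Phi_V^+-\Phi_V^-|\,1_{\{\psi\le k\}}\le2k+b.$$

For each $\sigma>0$ we have $\max_{V\in\mathcal V_n}P\{\omega_V>\sigma\}\to0$. Otherwise, by compactness, cells for which this probability stays away from zero would shrink to a point of $G$ along a subsequence, contrary to (V1).

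By (2) and (8) it follows that $\int\omega_V\,dQ_t\to0$ uniformly in $V$ and $t$. According to (9),

$$|U_{k,V}-L_{k,V}|\le\frac2n+2\int\omega_V\,dQ_t.$$

Thus $k$ is admissible throughout $A_n(c)$ for large $n$. Since $k$ may be arbitrarily large, $\kappa\to\infty$.

Take $Q^*=Q_{t,\kappa}$. By (9), $L_{\kappa,V}\le\Phi^{Q^*}(x)\le U_{\kappa,V}$ for $x\in V$, which gives the first estimate. With $\alpha=Q_t\{\psi\le\kappa\}$, splitting the entropy integral into the parts over $\{\psi\le\kappa\}$ and $\{\psi>\kappa\}$ gives

$$c\ge H(Q_t|P)\ge\alpha H(Q^*|P)+\alpha\log\alpha+(1-\alpha)\log(1-\alpha).$$

Since $\alpha\to1$, the second estimate follows.

(ii) Put $c_n=(a_n+\log N_n+\log n)/n$. By (7), $1-P^n(A_n(c_n))\le e^{-a_n}/n$. By (5), $k_n^4c_n\to0$. For large $n$ we thus have $A_n(c_n)\subset A_n(1)$, so (i) applies. Moreover, (8) gives $\sqrt{2H(Q_t|P)}\le\kappa^{-2}$. From (3) we obtain

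$$\|\alpha\Phi^{Q^*}-\Phi^P\|\le(\kappa+b)\kappa^{-2}+\int_{\{\psi>\kappa\}}(\psi+b)\,dP .$$

The same bound holds for $(1-\alpha)\|\Phi^{Q^*}\|$, because $1-\alpha\le\kappa^{-2}+P\{\psi>\kappa\}$. By (V2),

$$\|\hat\Phi-\Phi^P\|=O(\kappa^{-1}+\kappa^{1-s}),$$

which is eventually smaller than $1/\log\kappa$. □

## 3. Stability of the efficiency set

The following theorem is our main result.

**Theorem 1.** *Let $P$ satisfy* (V1)–(V3). *Then:*

(i) $P^n\{D(\hat E_n,E(P))>\varepsilon\}=o(e^{-a_n})$ *for all $\varepsilon>0$. In particular, $(\hat E_n)$ is consistent for $E$.*

(ii) *$(\hat E_n)$ is upper semiconvergent to $E(P)$ with optimal rate.*

(iii) *If $q=0$ and* (V5) *holds, then $(\hat E_n)$ is also lower semiconvergent to $E(P)$ with optimal rate.*

(iv) *If* (V4) *holds, with $q$ arbitrary, then to each $\varepsilon>0$ there is a $c>0$ with*

$$P^n\{\operatorname{ex}(E(P),\hat E_n)>\varepsilon\ \text{ or }\ \operatorname{ex}(\hat E_n,W(P))>\varepsilon\}=O(e^{-cn}).$$

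The proof needs four lemmas. The first one turns a nearly feasible point into a feasible point of a regular problem, at a small cost in entropy.

**Lemma 2.** *Let $Q$ satisfy* (V1) *and* (V2), *and put $\theta=(1-\beta)/2$.*

(i) *For each $\tau>0$ there is a $Q'\in\mathcal M$ with $|dQ'/dQ-1|\le\tau$.*

(ii) *If $x\in G$ and $\max\{1,v^Q(x)\}<u\le1+\theta$, there is a $Q'\in\mathcal M$ with*

$$|dQ'/dQ-1|\le(u-1)/\theta,\qquad x\in\Gamma(Q')\subset\{v^Q\le u\}.$$

**Proof.** Let $C_x=\{z:\chi_i(x,z)=0\text{ for all }i\}$. Every distribution $R$ satisfies $R(C_x)\ge1-\beta v^R(x)$. If $R(C_x)>0$ and $0<\lambda<1$, the mixture $R_\lambda=\lambda R+(1-\lambda)R(\,\cdot\mid C_x)$ satisfies

$$v^{R_\lambda}(x)=\lambda v^R(x),\qquad v^{R_\lambda}\ge\lambda v^R\text{ on }G,\qquad\Big|\frac{dR_\lambda}{dR}-1\Big|\le\frac{1-\lambda}{R(C_x)}.\tag{10}$$

(i) The probability densities in $L^\infty(Q)$ form a complete metric space $\mathcal D$. For $g\in\mathcal D$ the distribution $gQ$ satisfies (V1) and (V2). Let $K$ run through the nonempty intersections of $G$ with closed balls of rational centre and rational radius. The function

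$$m_K(g)=\min_{x\in K}v^{gQ}(x)$$

is continuous on $\mathcal D$.

If $m_K(g)=1$, apply (10) to $R=gQ$ and a minimizer $x$. Since $R(C_x)\ge1-\beta$, letting $\lambda\uparrow1$ gives densities arbitrarily close to $g$ with $m_K<1$. Hence the closed set $\{m_K=1\}$ is nowhere dense.

By Baire's theorem there is a $g\in\mathcal D$ with $|g-1|\le\tau$ and $m_K(g)\ne1$ for all $K$. If $x\in\Gamma(gQ)$, then $m_K(g)<1$ for every $K$ containing $x$. Together with the continuity of $v^{gQ}$, this is (V3).

(ii) We have $Q(C_x)\ge1-\beta(1+\theta)\ge\theta$. Choose $u_0$ with $\max\{1,v^Q(x)\}<u_0<u$. Let $Q_0$ be the mixture in (10) for $R=Q$ and $\lambda=1/u_0$. Then

$$v^{Q_0}(x)<1,\qquad v^{Q_0}\ge u/u_0>1\text{ on }\{v^Q>u\},\qquad|dQ_0/dQ-1|\le(u_0-1)/\theta .$$

Apply (i) to $Q_0$. The resulting $Q'$ satisfies $(1-\tau)v^{Q_0}\le v^{Q'}\le(1+\tau)v^{Q_0}$. It therefore has the required properties if $\tau$ is small enough. □

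**Lemma 3.** *Let $Q_j$, $j\ge1$, be distributions with $H(Q_j|P)<\infty$.*

(i) *If* (V4) *holds and $H(Q_j|P)\to0$, then $\|\Phi^{Q_j}-\Phi^P\|\to0$.*

(ii) *If* (V5) *holds and $\limsup_j H(Q_j|P)\le c<\infty$, there is a $Q$ satisfying* (V1), (V2) *and $H(Q|P)\le c$ such that $\|\Phi^{Q_j}-\Phi^Q\|\to0$ along a subsequence.*

**Proof.** (i) By (3),

$$\|\Phi^{Q_j}-\Phi^P\|\le(k+b)\sqrt{2H(Q_j|P)}+\int_{\{\psi>k\}}(\psi+b)\,d(Q_j+P).$$

By (1), with $\lambda$ from (V4),

$$\lambda\int_{\{\psi>k\}}(\psi+b)\,dQ_j\le H(Q_j|P)+\log\Big(1+\int_{\{\psi>k\}}e^{\lambda(\psi+b)}\,dP\Big).$$

Let first $j$ and then $k$ tend to infinity.

(ii) By (2) the densities $dQ_j/dP$ are uniformly integrable. By the Dunford–Pettis theorem a subsequence converges weakly in $L^1(P)$ to the density of some distribution $Q$. Relative entropy is convex and lower semicontinuous on the densities in $L^1(P)$, hence weakly lower semicontinuous. Thus $H(Q|P)\le c$, and $Q$ inherits (V1).

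By (1) and (V5), the integrals of $\psi^s$ under $Q$ and the $Q_j$ have a common bound. This gives (V2). It also shows that the contributions of $\{\psi>k\}$ to $\Phi^{Q_j}$ and $\Phi^Q$ are uniformly small for large $k$.

Fix $k$ and let $x_j\to x$ in $G$. By (V1), boundedness of the integrand and uniform integrability,

$$\int_{\{\psi\le k\}}|\Phi(x_j,z)-\Phi(x,z)|\,Q_j(dz)\to0.$$

By weak convergence, $\int_{\{\psi\le k\}}\Phi(x,z)\,(Q_j-Q)(dz)\to0$. Hence $\Phi^{Q_j}(x_j)\to\Phi^Q(x)$ along the subsequence. Since $G$ is compact and $\Phi^Q$ is continuous, the convergence is uniform. □

The remaining two lemmas are deterministic.

**Lemma 4.** *Let $Q\in\mathcal M$, and consider a sequence of samples along which $\kappa\to\infty$ and $\|\hat\Phi-\Phi^Q\|\to0$. Along this sequence the quantities*

$$D(\Gamma_n^\pm,\Gamma(Q)),\quad\delta,\quad\operatorname{ex}(\hat X_n,X(Q)),\quad\operatorname{ex}(\hat E_n,W(Q)),\quad\operatorname{ex}(E(Q),\hat E_n)$$

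*tend to zero.*

**Proof.** If $\Gamma(Q)=\emptyset$, then $\min_Gv^Q>1$. Eventually all the sets are empty and $\rho=0$. So let $\Gamma(Q)\ne\emptyset$. For each $\sigma>0$ we eventually have

$$\{v^Q\le1-\sigma\}\subset\Gamma_n^-\subset\Gamma_n^+\subset\{v^Q\le1+\sigma\}.$$

As $\sigma\downarrow0$, the first and the last set converge to $\Gamma(Q)$ in Hausdorff distance, by (V3) and compactness. This proves the first assertion. Uniform continuity of $f^Q$ then gives $\rho\to0$, hence $\delta\to0$.

Let points $\hat x_n\in\hat X_n$ converge along a subsequence to $\bar x$. Then $\bar x\in\Gamma(Q)$. Suppose that $f^Q(x)<f^Q(\bar x)$ for some $x\in\Gamma(Q)$, and choose $x_n\in\Gamma_n^-$ with $x_n\to x$. Eventually $\hat f(x_n)<\hat f(\hat x_n)-2\eta\mathbf 1$, a contradiction. Thus $\operatorname{ex}(\hat X_n,X(Q))\to0$. Since $\hat E_n\subset\hat f(\hat X_n)$, also $\operatorname{ex}(\hat E_n,W(Q))\to0$.

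Finally, let $y\in E(Q)$ and choose $x_n\in\Gamma_n^-$ with $\hat f(x_n)\to y$. There is a Pareto-optimal point $\hat x_n$ of $(\mathrm P_n)$ with

$$\Lambda\hat f(\hat x_n)\le\Lambda h(\hat x_n)\le\Lambda h(x_n)=\Lambda\hat f(x_n).$$

Summing the components in the second inequality and using $\|\hat f\|\le\kappa$, we obtain $\pi(\hat x_n)\le2\kappa$. Hence $\hat x_n$ is selected.

Every cluster point $\bar x$ of $(\hat x_n)$ belongs to $\Gamma(Q)$ and satisfies $f^Q(\bar x)\le y$, because $\delta\to0$. Efficiency of $y$ forces $f^Q(\bar x)=y$. Consequently $\operatorname{dist}(y,\hat E_n)\to0$. As $E(Q)$ is totally bounded, this convergence is uniform in $y$. □

**Lemma 5.** *Let $\hat x$ be selected, $x\in G$ and $\sigma\ge0$. If $\hat f(x)\le\hat f(\hat x)+\sigma\mathbf 1$ and $\pi(x)\le\pi(\hat x)+\sigma$, then*

$$|\hat f(x)-\hat f(\hat x)|\le2\sigma(r+1/\delta).$$

**Proof.** The vector $d=h(\hat x)-h(x)$ satisfies $d\ge-2\sigma\mathbf 1$. If $\delta\sum_jd_j>2\sigma$, then $\Lambda d>0$, contrary to the Pareto optimality of $\hat x$. Hence $d_j\le2\sigma/\delta+2\sigma(r-1)$ for each $j$. The assertion follows from

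$$-\sigma\mathbf 1\le\hat f(\hat x)-\hat f(x)\le d+\sigma\mathbf 1.\qquad\square$$

**Proof of Theorem 1.** (i) We work on the sets $A_n(c_n)$ of Lemma 1(ii). Lemma 4 applies, with $Q=P$, to every choice of one sample from each of them. Hence $\delta\to0$ and $\operatorname{ex}(E(P),\hat E_n)\to0$ uniformly.

Let $n$ be so large that $\rho<1$ and $\|\hat\Phi-\Phi^P\|\le\eta$, and let $\hat x$ be selected. Using (6) and the definition of $\rho$, we find in turn

- $x_1\in\Gamma_n^-\subset\Gamma(P)$ with $|\hat f(x_1)-\hat f(\hat x)|\le\rho$;
- $x_2\in\Gamma(P)\subset\Gamma_n^+$ with $f^P(x_2)\in E(P)$ and $f^P(x_2)\le f^P(x_1)$;
- $x_3\in\Gamma_n^-$ with $|\hat f(x_3)-\hat f(x_2)|\le\rho$.

Then $\hat f(x_3)\le\hat f(\hat x)+2\delta^2\mathbf 1$, $\pi(x_3)=0$ and $|\hat f(x_3)-f^P(x_2)|\le\delta^2$. Lemma 5 yields

$$\operatorname{dist}(\hat f(\hat x),E(P))\le4\delta^2(r+1/\delta)+\delta^2\to0 .$$

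Thus $D(\hat E_n,E(P))\le\varepsilon$ on $A_n(c_n)$ for large $n$, and (i) follows.

(ii) We may assume $I_E^u(\varepsilon-)>0$. Let $0<\varepsilon'<\varepsilon$ and $0<c<I_E^u(\varepsilon')$. For large $n$ take a sample in $A_n(c)$, the distribution $Q^*$ of Lemma 1(i), and a selected point $\hat x$. Put

$$u=\max\{1,\hat v(\hat x)\}+2\kappa^{-6}.$$

Then

$$\max\{1,v^{Q^*}(\hat x)\}<u\le1+3\kappa^{-3}\le1+\theta.$$

Lemma 2(ii) provides a $Q'\in\mathcal M$ with

$$|dQ'/dQ^*-1|\le3\kappa^{-3}/\theta,\qquad\hat x\in\Gamma(Q')\subset\{v^{Q^*}\le u\}.$$

By (4), $H(Q'|P)\le c+o(1)<I_E^u(\varepsilon')$ for large $n$. The definition of $I^u_E$ therefore gives

$$\operatorname{ex}(E(Q'),E(P))\le\varepsilon'.\tag{11}$$

Put $\sigma=8\kappa^{-2}/\theta$. Since $Q^*$ is concentrated on $\{\psi\le\kappa\}$,

$$\|\hat f-f^{Q'}\|\le\kappa^{-6}+3\kappa^{-2}/\theta\le\sigma/2 .$$

Choose $x\in\Gamma(Q')$ with $f^{Q'}(x)\in E(Q')$ and $f^{Q'}(x)\le f^{Q'}(\hat x)$. Then $\hat f(x)\le\hat f(\hat x)+\sigma\mathbf 1$. Furthermore $\hat v(x)\le u+\kappa^{-6}$, so that

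$$\pi(x)\le\pi(\hat x)+3\kappa^{-2}\le\pi(\hat x)+\sigma .$$

We have $1/\delta\le\sqrt{\log\kappa}$. Hence Lemma 5 gives

$$\operatorname{dist}(\hat f(\hat x),E(Q'))\le2\sigma\big(r+\sqrt{\log\kappa}\big)+\sigma/2 .$$

The right-hand side tends to zero, uniformly in the sample and in $\hat x$. Together with (11), this shows that $\operatorname{ex}(\hat E_n,E(P))\le\varepsilon$ on $A_n(c)$ for large $n$. By (7), the upper limit in Definition 2(i) is at most $-c$. Now let $c\uparrow I_E^u(\varepsilon')$ and $\varepsilon'\uparrow\varepsilon$.

(iii) We may assume $I_E^l(\varepsilon-)>0$. Let $0<\varepsilon'<\varepsilon$ and $0<c<I_E^l(\varepsilon')$. Suppose that for infinitely many $n$ some sample in $A_n(c)$ satisfies $\operatorname{ex}(E(P),\hat E_n)>\varepsilon$.

By Lemmas 1(i) and 3(ii), along a subsequence $\|\hat\Phi-\Phi^Q\|\to0$, where $H(Q|P)\le c$. Since $q=0$, the distribution $Q$ belongs to $\mathcal M$. Hence $\operatorname{ex}(E(P),E(Q))\le\varepsilon'$, while $\operatorname{ex}(E(Q),\hat E_n)\to0$ by Lemma 4. This contradicts the choice of the samples. We conclude by (7), as in (ii).

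(iv) We claim that there is a $c>0$ such that, for large $n$,

$$\max\{\operatorname{ex}(E(P),\hat E_n),\ \operatorname{ex}(\hat E_n,W(P)),\ \operatorname{ex}(\hat X_n,X(P))\}\le\varepsilon\quad\text{on }A_n(2c).\tag{12}$$

Otherwise, for each $j$ we could choose a sample in some $A_{n_j}(1/j)$ that violates the inequality, with $n_j$ so large that $\kappa\ge j$ and $H(Q^*|P)\le2/j$. By Lemma 3(i), $\|\hat\Phi-\Phi^P\|\to0$ along these samples. This contradicts Lemma 4. The assertion follows from (12) and (7). □

If $a_n\ge2\log n$, part (i) and the Borel–Cantelli lemma also give $D(\hat E_n,E(P))\to0$ almost surely.

## 4. Stability of the solution set

For the weak solution set the two kinds of error exchange their roles. Now it is the lower semiconvergence that is optimal without further assumptions.

**Theorem 2.** *Let $P$ satisfy* (V1)–(V3), *and let $\varepsilon>0$. Then:*

(i) $P^n\{X(P)\not\subset\hat X_n\text{ or }\operatorname{ex}(\hat X_n,X(P))>\varepsilon\}=o(e^{-a_n})$.

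(ii) $\lim_n\frac1n\log P^n\{\operatorname{ex}(X(P),\hat X_n)>\varepsilon\}=-I_X^l(\varepsilon)$.

(iii) *If $q=0$ and* (V5) *holds, then $(\hat X_n)$ is upper semiconvergent to $X(P)$ with optimal rate.*

(iv) *If* (V4) *holds, then $P^n\{\operatorname{ex}(\hat X_n,X(P))>\varepsilon\}=O(e^{-cn})$ for some $c>0$.*

**Proof.** Part (i) follows from Lemma 1(ii), (6) and Lemma 4. Part (iv) follows from (12) and (7).

(ii) By (i), Proposition 1 applies, so only the upper bound is needed. We may assume $I_X^l(\varepsilon)>0$. Let $0<c<I_X^l(\varepsilon)$, and take a sample in $A_n(c)$ with $n$ large. Apply Lemma 2(i) to $Q^*$ with $\tau=\kappa^{-6}/(\kappa+b)$. In view of (4), we obtain a $Q'\in\mathcal M$ with

$$\|\hat\Phi-\Phi^{Q'}\|\le2\kappa^{-6}\le\eta,\qquad H(Q'|P)\le c+o(1).\tag{13}$$

For large $n$ the second inequality implies $\operatorname{ex}(X(P),X(Q'))\le\varepsilon$. By (6), the first implies $X(Q')\subset\hat X_n$. Thus $\operatorname{ex}(X(P),\hat X_n)\le\varepsilon$ on $A_n(c)$, and (7) gives the bound.

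(iii) Let $0<\varepsilon'<\varepsilon$ and $0<c<I_X^u(\varepsilon')$. As in the proof of Theorem 1(iii), any sequence of samples from $A_n(c)$ with $n\to\infty$ has a subsequence along which $\|\hat\Phi-\Phi^Q\|\to0$, where $Q\in\mathcal M$ and $H(Q|P)\le c$. Along this subsequence Lemma 4 gives

$$\operatorname{ex}(\hat X_n,X(P))\le\operatorname{ex}(\hat X_n,X(Q))+\operatorname{ex}(X(Q),X(P))\le o(1)+\varepsilon'.$$

Hence $\operatorname{ex}(\hat X_n,X(P))\le\varepsilon$ on $A_n(c)$ for large $n$. It remains to use (7). □

The set $X(P)$ contains all Pareto-optimal points, and it consists of them if $W(P)=E(P)$. In that case Theorem 2 gives convergence from both sides to the solution set, without the condition (VF3) of [16, Theorem 3]. Covering solution sets by relaxation is known from [17]. The new information concerns the rates. For $W(P)\ne E(P)$ we do not claim convergence to the set of Pareto-optimal decisions.

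## 5. Stability of the constraint set

For the constraint set both bounds are attained, and no value of $\varepsilon$ has to be excluded.

**Theorem 3.** *Let $P$ satisfy* (V1)–(V3), *and let $\varepsilon>0$. Then $P^n\{D(\Gamma_n^+,\Gamma(P))>\varepsilon\}=o(e^{-a_n})$, and*

$$\lim_n\tfrac1n\log P^n\{\operatorname{ex}(\Gamma_n^+,\Gamma(P))>\varepsilon\}=-I_\Gamma^u(\varepsilon),$$

$$\lim_n\tfrac1n\log P^n\{\operatorname{ex}(\Gamma(P),\Gamma_n^+)>\varepsilon\}=-I_\Gamma^l(\varepsilon).$$

**Proof.** The first assertion follows from Lemmas 1(ii) and 4. By Proposition 1 and (7), it remains to exclude each error on $A_n(c)$ for large $n$, whenever $c$ is positive and smaller than the corresponding exponent.

Let $c<I_\Gamma^l(\varepsilon)$. The distribution $Q'$ in (13) satisfies $\operatorname{ex}(\Gamma(P),\Gamma(Q'))\le\varepsilon$, and $\Gamma(Q')\subset\Gamma_n^+$ by (6).

Let $c<I_\Gamma^u(\varepsilon)$ and $x\in\Gamma_n^+$. Then $v^{Q^*}(x)<1+2\eta\le1+\theta$ for large $n$. Lemma 2(ii) with $u=1+2\eta$, together with (4), gives a $Q'\in\mathcal M$ with $x\in\Gamma(Q')$ and $H(Q'|P)\le c+o(1)$, uniformly in $x$. Hence $\operatorname{dist}(x,\Gamma(P))\le\varepsilon$. □

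## 6. Sharpness of the results

In all examples $m=1$ and $r=2$.

### 6.1. The convergence rate and the empirical problem

**Example 1.** Let $q=0$, $G=\{0,1\}$ and $\varphi(x,z)=(xz,x)$, and let $P$ be uniform on $\{-1,1\}$. Then $E(P)=\{0\}$. Every $Q$ on $\{-1,1\}$ with negative mean has an efficient point with second component $1$. Hence $I_E^u(\varepsilon)=0$ for $\varepsilon<1$.

By Proposition 1, every consistent estimate has error probability $e^{-o(n)}$ for such $\varepsilon$. So the condition $a_n=o(n)$ in Theorem 1(i) is necessary. For the efficiency set of the empirical problem, the error probability tends to $1/2$.

The empirical problem can also be inferior when exponential rates are possible, and even when $E=W$.

**Example 2.** Let $q=0$ and $G=\{0,1\}\times[0,1]\times[0,\frac14]$, and let $P$ be uniform on $[0,1]$. Fix $a\in(0,1]$ and $K>\log(2/a)$. Define

$$\varphi_1(x,z)=x_1\Big[1_{\{z>a\}}+\frac{Kx_3}{\log(1/(2x_3))}-(x_3-|z-x_2|)_+\Big],\qquad\varphi_2(x,z)=x_1,$$

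where the quotient is $0$ for $x_3=0$. The function $\varphi$ is bounded and continuous in $x$.

If $H(Q|P)\le K-\log2$ and $x_3>0$, then (2) gives

$$Q[x_2-x_3,x_2+x_3]\le K/\log(1/(2x_3)).$$

Thus the bracket in $\varphi_1$ has $Q$-mean at least $Q\{z>a\}$, and $E(Q)=\{0\}$. By Theorem 1(ii) and (iii),

$$P^n\{D(\hat E_n,E(P))>\varepsilon\}\le e^{-n(K-\log2)+o(n)}.$$

Now suppose that all observations lie in $[0,a]$. At $x=(1,Z_1,x_3)$ the sample mean of $\varphi_1$ is at most

$$x_3\Big(\frac K{\log(1/(2x_3))}-\frac1n\Big),$$

which is negative for small $x_3>0$. The empirical problem then has an efficient point with second component $1$. For $\varepsilon<1$ its error probability is therefore at least $a^n$, which is exponentially larger than that of $\hat E_n$.

If $a<1$, we have $W(P)=E(P)$. If $a=1$, the empirical problem fails with probability one for every $n$.

### 6.2. Assumptions concerning the lower semiconvergence

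Finally we show that the two restrictions in Theorem 1(iii) are not caused by our construction.

**Proposition 2.** *There are two problems,*

(a) *one with $q=1$ and bounded $\varphi$,*

(b) *one with $q=0$,*

*with the following property. To every sequence $(T_n)$ that is consistent for $E$ there is a $P\in\mathcal M$ with $\int e^\psi\,dP<\infty$ such that, for $1\le\varepsilon\le2$,*

$$I_E^l(\varepsilon)=\infty,\qquad\text{but}\qquad\limsup_n\tfrac1n\log P^n\{\operatorname{ex}(E(P),T_n)>\varepsilon\}>-\infty .$$

**Proof.** Let $G=\{0,2,3\}\cup\{1/j:j=1,2,\dots\}$ and

$$\varphi(2,z)=(0,0),\qquad\varphi(0,z)=(0,3),\qquad\varphi(1/j,z)=(1_{\{z=j\}}-2^{-j}w(z),\,3).$$

The remaining data are as follows:

(a) $w(z)=1_{\{z<0\}}-\frac12$, $\ \varphi(3,z)=(-1,3)$, $\ \gamma_1(x,z)=1_{\{x=3,\,z<0\}}$, $\ \beta_1=\frac12$.

(b) $w(z)=1_{\{z<0\}}$, $\ \varphi(3,z)=((-z)_+-1,\,3)$.

Condition (V1) always holds. In case (a), (V3) means $Q\{z<0\}\ne\frac12$.

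For $Q\in\mathcal M$, either $E(Q)=\{0\}$ or $E(Q)=\{0,(y,3)\}$ with $-1\le y<0$. In the first case we call $Q$ *exceptional*. This happens exactly if $f_1^Q\ge0$ on $\Gamma(Q)$. Considering $x=3$ and $x=1/j$, we see that in both problems an exceptional $Q$ satisfies

$$\bar w:=\int w\,dQ>0,\qquad Q\{j\}\ge2^{-j}\bar w\quad(j\ge1).\tag{14}$$

For $k\ge4$ define $Q_k$ by $Q_k\{j\}=2^{-j}/k$ for $j\ge1$, together with $Q_k\{-1\}=\frac12+\frac1k$ in case (a) and $Q_k\{-k\}=\frac1k$ in case (b). The remaining mass is placed at $0$. Each $Q_k$ belongs to $\mathcal M$ and is exceptional, with $\bar w=1/k$.

By consistency there are $n_4<n_5<\cdots$ such that the events

$$B_k=\{\operatorname{ex}(T_{n_k},\{0\})\le\tfrac12\}$$

satisfy $Q_k^{n_k}(B_k)\ge\frac34$. Choose positive integers $j_4<j_5<\cdots$ with $(Q_k\{z<j_k\})^{n_k}\ge\frac34$, and put $Q_k'=Q_k(\,\cdot\mid z<j_k)$. Then $(Q_k')^{n_k}(B_k)\ge\frac12$.

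Let $d_j=2^j$ if $j$ is one of the $j_k$, and $d_j=0$ otherwise. Define $P$ on the integers by

$$P\{z\}=Ce^{2z}\quad(z\le0),\qquad P\{j\}=C\,2^{-j}e^{-d_j}\quad(j\ge1),$$

where $C<1$ is the normalizing constant. We have $P\{z<0\}=C/(e^2-1)<\frac12$ and $\psi(z)\le\max\{3,-z\}$. Hence $P\in\mathcal M$ and $\int e^\psi\,dP<\infty$.

Let $Q\ll P$ be exceptional. In the series

$$H(Q|P)=\sum_zQ\{z\}\log\frac{Q\{z\}}{P\{z\}}$$

the negative terms are summable. By (14), for large $k$ the term with $z=j_k$ is at least $\bar w\,2^{-j_k}(2^{j_k}+\log\bar w)$, which tends to $\bar w>0$. So every exceptional $Q$ has $H(Q|P)=\infty$.

In particular, $P$ is not exceptional, and $\operatorname{ex}(E(P),E(Q))\le1$ for all $Q\in\mathcal M$ with $H(Q|P)<\infty$. Thus $I_E^l(\varepsilon)=\infty$ for $\varepsilon\ge1$.

On the other hand, $Q_k'\le\frac43Q_k$, and therefore

$$
\begin{aligned}
H(Q_k'|P)&\le\frac43\sum_{z<j_k}Q_k\{z\}\log\frac1{P\{z\}}\\
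&\le\frac43\Big(\log\frac1C+2+\frac{2\log2+k-4}k\Big)\le\frac43\Big(\log\frac1C+3\Big)=:c_0 .
\end{aligned}
$$

Applying (2) to the product measures, we obtain $P^{n_k}(B_k)\ge\frac14e^{-2c_0n_k}$. On $B_k$ we have $\operatorname{ex}(E(P),T_{n_k})\ge\frac52$. Hence the upper limit in the assertion is at least $-2c_0$. □
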